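# Exact and Nearly Optimal Robustness of Circulant Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of misbehaving agents that many consensus algorithms can tolerate is governed by the $r$- and $(r,s)$-robustness of the network. Usevitch and Panagou proved that the circulant digraph $C_n(1,\dots,k)$ is $\lceil k/2\rceil$-robust. We determine its $r$-robustness exactly for all $n>k$, and its $(r,r)$-robustness exactly for $n>\max\{k+1,k^2/4\}$. We then show that other connection sets do better. For every sufficiently large $k$ there is a prime $q<k$ such that, for every multiple $n\ge 2q$ of $q$, some circulant digraph of degree $k$ on $n$ nodes has robustness at least $k/2+\sqrt k/(\ln k)^C$, where $C$ is an absolute constant. The excess over $k/2$ is optimal up to the logarithmic factor.

## I. Introduction

Agreement among agents of which some may misbehave has been studied since the work of Pease, Shostak and Lamport [1]. For algorithms that use only local information, the relevant network properties are $r$-robustness and $(r,s)$-robustness [2], [3]. The Weighted Mean-Subsequence-Reduced (W-MSR) algorithm achieves consensus on a $(2F+1)$-robust network if each normal agent has at most $F$ malicious in-neighbors. If there are at most $F$ malicious agents in total, then $(F+1,F+1)$-robustness is necessary and sufficient [3].

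Applying these guarantees requires knowing the robustness of the network, and deciding $r$-robustness is coNP-complete [4]. One response has been to compute it by integer programming [5]. Another has been to construct graphs whose robustness is known in advance [6], [7]. In [7], Usevitch and Panagou showed that $C_n(1,\dots,k)$ is $\lceil k/2\rceil$-robust for every $n>k$, and deduced $(r,r)$-robustness for $r$ near $k/4$. These digraphs were later used for leader-follower consensus [8].

Related bounds follow from work on Alon's problem about subdigraphs of large minimum degree [9]. Steiner's tournaments [10] are circulant, and his theorem implies that they have robustness $k/2+\Omega(\log k)$ at degree $k$. The argument of Chen and Wang [11] gives $k/2+\Omega(\sqrt k)$ for random regular tournaments, which are not circulant. Both families have only $2k+1$ nodes. The proof in [11] is a union bound over vertex sets that draws on $\Theta(k^2)$ random edges, whereas a circulant tournament has only $k$ free choices. We know of no previous lower bound for circulant digraphs whose excess over $k/2$ is more than logarithmic.

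Motivated by this gap, we ask how robust a scalable circulant digraph of degree $k$ can be. We first find the exact robustness of the family in [7]. Our main result, Theorem 3, then gives arbitrarily large circulant digraphs with robustness at least $k/2+\sqrt k/(\ln k)^C$ for every sufficiently large $k$. A known discrepancy bound [12] rules out $k/2+4\sqrt k$, so the answer is $k/2+k^{1/2+o(1)}$.

Section II fixes notation and states the tools we use. Section III contains the results and their proofs. Section IV discusses examples and limitations, and Section V concludes.

## II. Notation, Circulant Graphs, and $r$-Robustness

### A. Graph Theory Notation

Let $K_i$ be the in-neighbor set of node $i$. For $A\subseteq\mathbb Z_n\setminus\{0\}$, the *circulant digraph* $C_n(A)$ has node set $\mathbb Z_n$ and $K_i=i-A$. Its *degree* is $|A|$. For $1\le k<n$, the digraph $C_n(1,\dots,k)$ is called *$k$-circulant*.

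### B. Reachability, $r$-Robustness, and $(r,s)$-Robustness

The definitions are those of [3]. For a node set $S$, let $\mathcal X_S^r=\{i\in S:|K_i\setminus S|\ge r\}$.

**Definition 1.** A set $S$ is *$r$-reachable* if $\mathcal X^r_S\ne\emptyset$. A digraph $\mathcal D$ is *$r$-robust* if, of any two disjoint nonempty node sets, at least one is $r$-reachable. The largest such $r$ is denoted $r(\mathcal D)$.

**Definition 2.** A digraph is *$(r,s)$-robust*, where $1\le s\le n$, if all disjoint nonempty sets $S_1,S_2$ satisfy $\mathcal X^r_{S_1}=S_1$, or $\mathcal X^r_{S_2}=S_2$, or $|\mathcal X^r_{S_1}|+|\mathcal X^r_{S_2}|\ge s$.

An $(r,s)$-robust digraph is $r$-robust. Taking two singletons shows that $r(\mathcal D)\le k$ at degree $k$.

### C. Fourier Notation and Standard Tools

For functions on $\mathbb Z_q$, the norms $\|f\|_p=(q^{-1}\sum_x|f(x)|^p)^{1/p}$ and the inner product are normalized, but the convolution $(a*f)(x)=\sum_y a(y)f(x-y)$ is not. We put $\hat f(\xi)=q^{-1}\sum_x f(x)e^{-2\pi\mathrm i\xi x/q}$, so that $\|f\|_2^2=\sum_\xi|\hat f(\xi)|^2$ and $\widehat{a*f}=q\hat a\hat f$. If $\hat f$ has at most $N$ nonzero values, then $\|f\|_\infty\le\sqrt N\|f\|_2$.

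We use the following classical results.

- **Bernstein's inequality** [13]. A sum of independent centered real variables, each bounded in modulus by $b$ and with total variance $V$, exceeds $u$ in modulus with probability at most $2\exp(-u^2/(2V+2bu/3))$.
- **Hoeffding's inequality** [14]. A sum of $N$ samples with values in $[-b,b]$, drawn independently or without replacement, deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2Nb^2))$.
- **Talagrand's inequality** [15]. Let $\Phi$ be a convex function of independent $[0,1]$-valued variables that is $L$-Lipschitz in the Euclidean norm. Then $\Pr(|\Phi-\mathbb E\Phi|>u)\le C_1\exp(-u^2/(C_1L^2))$ for an absolute constant $C_1$. In particular, $\operatorname{Var}\Phi=O(L^2)$.
- **Gauss sums** [16]. For a prime $q\equiv3\pmod4$, the Legendre symbol $\chi$ is odd, and $\sqrt q\,\hat\chi(\xi)=\pm\mathrm i$ for $\xi\ne0$.
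- **Primes in progressions** [16]. For fixed $\alpha$ and large $x$, there is a prime $q\equiv3\pmod4$ in $[x-x/(\ln x)^\alpha,\,x]$.

## III. Robustness of Circulant Graphs

### A. Undirected Circulant Graphs

Stiebitz [17] proved that a graph of minimum degree at least $d_1+d_2+1$ splits into two nonempty parts that induce minimum degrees at least $d_1$ and $d_2$. With $d_1=d_2=\lfloor(k-1)/2\rfloor$, this shows that an undirected $k$-regular graph has robustness at most $\lfloor k/2\rfloor+1$. Any larger value therefore requires directed edges.

### B. $r$-Robustness of $k$-Circulant Digraphs

The proof in [7] works with pairs of sets that cover all nodes. We instead bound the size of each set separately.

**Lemma 1.** *In $C_n(1,\dots,k)$, let $1\le r\le k$ and $t=k-r+1$. If $|S|=m$ and $x=|\mathcal X^r_S|<\min\{m,t\}$, then*
$$km\ge tn-x(r-1).$$

*Proof.* List the integers whose residues lie in $S$ as $\dots<s_0<s_1<\dots$, so that $s_{j+m}=s_j+n$. A node of $S$ lies outside $\mathcal X^r_S$ exactly when it has at least $t$ in-neighbors in $S$. Thus
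$$s_j\notin\mathcal X^r_S\iff s_j-s_{j-t}\le k.\tag{1}$$

Send $j$ to $j-t$ if $s_j\notin\mathcal X^r_S$, and to $j+1$ otherwise. The induced map on $\mathbb Z_m$ has a cycle, say with $p$ steps of the first kind and $y\le x$ of the second. Since $x<m$, we have $p\ge1$. Since $y<t$, it follows that $pt-y=wm$ for an integer $w\ge1$.

Going once around the cycle lowers $s_j$ by $wn$. A step of the first kind lowers it by at most $k$, and a step of the second kind raises it by at least $1$. Hence $wn\le pk-y$. Multiplying by $t$ and substituting $pt=wm+y$ gives
$$w(tn-km)\le y(k-t)\le x(r-1).$$
As $w\ge1$, the claim follows. ∎

**Theorem 1.** *For all $1\le k<n$,*
$$r\big(C_n(1,\dots,k)\big)=\begin{cases}\lceil k/2\rceil,&n\text{ even},\\ \lfloor k/2\rfloor+1,&n\text{ odd}.\end{cases}$$

*Proof.* Let $1\le r\le k$, $t=k-r+1$ and $m=\lfloor n/2\rfloor$. If two disjoint nonempty sets both fail to be $r$-reachable, then Lemma 1 applied to the smaller one gives $km\ge tn$.

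Conversely, suppose $km\ge tn$. Let $S_1$ consist of the residues of $s_j=\lfloor jn/m\rfloor$, and let $S_2=S_1+1$. These sets are disjoint because $s_{j+1}-s_j\ge2$. Also $s_j-s_{j-t}\le\lceil tn/m\rceil\le k$, so by (1) neither is $r$-reachable.

The digraph is therefore $r$-robust exactly when $km<tn$, that is, when $r-1<k\lceil n/2\rceil/n$. The right side equals $k/2$ for even $n$. For odd $n$ it lies strictly between $k/2$ and $(k+1)/2$. ∎

### C. $(r,s)$-Robustness of $k$-Circulant Digraphs

**Theorem 2.** *Let $1\le r\le k$ and $1\le s\le k-r+1$. If $(s-1)(r-1)<(k-2r+2)n$, then $C_n(1,\dots,k)$ is $(r,s)$-robust.*

*Proof.* If $S_1,S_2$ violate Definition 2, then Lemma 1 applies to both. Adding the two bounds gives $kn\ge2(k-r+1)n-(s-1)(r-1)$, contrary to the hypothesis. ∎

**Corollary 1.** *For every $n>k$, the digraph $C_n(1,\dots,k)$ is $(F+1,F+1)$-robust for all integers $0\le F\le(\sqrt2-1)k$. If $n>\max\{k+1,k^2/4\}$, the largest $F$ for which it is $(F+1,F+1)$-robust is exactly $\lceil k/2\rceil-1$.*

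*Proof.* Theorem 2 applies whenever $F^2<(k-2F)n$. This holds if $F\le(\sqrt2-1)k$, since then $F^2\le(k-2F)k$. It also holds if $F<k/2$ and $n>k^2/4$.

Theorem 1 excludes $F\ge k/2$, except when $n$ is odd and $k=2F$. In that case take $S_1=\{1,3,\dots,n-2\}$ and $S_2=\{0,2,\dots,n-1\}$. Since $n>k+1$, we have $|S_1|>F$. By (1), $|\mathcal X^{F+1}_{S_1}|=F$ and $\mathcal X^{F+1}_{S_2}=\emptyset$, so Definition 2 fails. ∎

### D. Circulant Digraphs of Nearly Optimal Robustness

We now allow arbitrary connection sets and state the main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every sufficiently large $k$ there is a prime $q<k$ such that, for every integer $m\ge2$, some circulant digraph $\mathcal D$ of degree $k$ on $mq$ nodes satisfies*
$$r(\mathcal D)\ge\frac k2+\frac{\sqrt k}{(\ln k)^C}.$$
*On the other hand, every circulant digraph of degree $k\ge1$ satisfies $r(\mathcal D)<k/2+4\sqrt k$.*

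The lower bound rests on the following lemma, which is proved in Section III-E.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for every sufficiently large prime $q\equiv3\pmod4$, some odd function $a:\mathbb Z_q\to\{0,\pm1\}$ vanishes only at $0$, has $\max|\hat a|\le2/\sqrt q$, and satisfies*
$$\|a*1_S\|_1\ge\frac{\sqrt q}{(\ln q)^{C_0}}\qquad\text{whenever } q/5\le|S|\le4q/5.$$

*Proof of Theorem 3.* **Upper bound.** Guo, Fang and Lu [12, Corollary 1.2] proved that if every element lies in at most $k$ sets of a set system, then some two-coloring has imbalance less than $3\sqrt{2\pi k}<8\sqrt k$ on every set. Apply this to the sets $K_i$. For $k\ge64$ both colors occur, and every node has fewer than $k/2+4\sqrt k$ in-neighbors of the opposite color. For $k<64$ the bound follows from $r(\mathcal D)\le k$.

**The building block.** Choose a prime $q\equiv3\pmod4$ just below $(2k+1)/3$ so that
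$$d:=k-\frac{3q-1}2\quad\text{satisfies}\quad0\le d=O\big(q/(\ln q)^{2C_0+2}\big).$$
Take $a$ from Lemma 2 and put $\Delta=\sqrt q/(\ln q)^{C_0}$.

Let $R$ be a random $d$-element subset of $\{y:a(y)=-1\}$. For $\xi\ne0$, the bound on $\hat a$ gives $|\mathbb E\,q\hat1_R(\xi)|=O(d/\sqrt q)$. By Hoeffding's inequality and a union bound, we can fix $R$ with
$$\max_{\xi\ne0}q|\hat1_R(\xi)|=O(\sqrt{d\ln q})=o(\Delta).$$
Put $A=\{y:a(y)=1\}\cup R$ and $h=|A|$, so that $k=q+h$.

Let $T_1,T_2\subset\mathbb Z_q$ be disjoint sets of size at least $q/5$. Define
$$z=q-|T_1|-|T_2|,\qquad D_\nu=\max_{x\in T_\nu}\Big(\frac{h|T_\nu|}q-(1_A*1_{T_\nu})(x)\Big).$$
We claim that
$$D_1+D_2+z\ge\Delta/5.\tag{2}$$

Write $G_\nu=a*1_{T_\nu}$. Since $2\cdot1_A=1-1_{\{0\}}+a+2\cdot1_R$, we have
$$2\big(1_A*1_{T_\nu}-h|T_\nu|/q\big)=G_\nu+E_\nu,$$
where $E_\nu$ is the mean-zero part of $(2\cdot1_R-1_{\{0\}})*1_{T_\nu}$. By Parseval's identity, $\|E_\nu\|_1\le\|E_\nu\|_2=o(\Delta)$.

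On $T_\nu$ the function $G_\nu+E_\nu+2D_\nu$ is nonnegative, and $\sum_{T_\nu}G_\nu=0$ because $a$ is odd. Summing over $T_\nu$ gives $D_\nu\ge-o(\Delta)$. Consequently
$$\sum_{T_\nu}|G_\nu|\le\sum_{T_\nu}\big(G_\nu+E_\nu+2D_\nu\big)+\sum_{T_\nu}\big(|E_\nu|+2|D_\nu|\big)\le4qD_\nu+o(q\Delta).$$
As $a*1=0$, we have $|G_1+G_2|\le z$ everywhere. Also $|G_1|\le q$. Summing $|G_1|$ over $T_1$, over $T_2$ and over the other $z$ points, and applying Lemma 2, gives
$$q\Delta\le\sum_x|G_1(x)|\le4q(D_1+D_2)+2qz+o(q\Delta).$$
This proves (2).

**Scaling.** We arrange copies of $C_q(A)$ around a directed cycle, as in the recursive step of [10]. For $n=mq$ let
$$\mathcal D=C_n\big((1+m\mathbb Z_n)\cup mA\big).$$
Each block $V_i=i+m\mathbb Z_n$, $i\in\mathbb Z_m$, induces a copy of $C_q(A)$. The other in-neighbors of a node of $V_i$ are exactly the $q$ nodes of $V_{i-1}$. So $\mathcal D$ has degree $k$.

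Suppose that $\mathcal D$ is not $\lceil k/2+\Delta/11\rceil$-robust. Then there are disjoint nonempty sets $S_1,S_2$ in which every node has more than $t=k/2-\Delta/11$ in-neighbors in its own set. If $S_\nu$ meets $V_i$, then
$$|S_\nu\cap V_{i-1}|\ge t-h=(1/4-o(1))q\ge q/5.$$
Going around the cycle, both sets have at least $q/5$ nodes in every block.

Let $z_i=|V_i\setminus(S_1\cup S_2)|$, and choose $i$ minimizing $z_i$. Apply (2) in $V_i$, and count the own-set in-neighbors of the two nodes that attain $D_1$ and $D_2$. This gives
$$2t\le(q-z_{i-1})+h-D_1-D_2\le k-z_{i-1}+z_i-\Delta/5\le k-\Delta/5,$$
which contradicts the definition of $t$. The theorem follows with $C=C_0+1$. ∎

### E. Proof of Lemma 2

We flip a small random fraction of the signs of the Legendre symbol. A counterexample to the lemma will have a short approximate description at each scale of its Fourier coefficients, and the union bound will run over these descriptions. Splitting Fourier coefficients by magnitude in this way is borrowed from work on restricted isometries [19]. The next lemma is Maurey's empirical method, as used in [18].

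**Lemma 3.** *Let $q\ge5$, $\eta,\tau>0$ and $N=\lceil8\eta^2\tau^{-2}\ln q\rceil$. There is a family of at most $(2q+1)^N$ real functions such that every real $g$ with $\|g\|_1\le\eta$ has $\max|\hat g-\hat w|\le\tau$ for some member $w$.*

*Proof.* The function $g$ is a convex combination of $0$ and the $2q$ functions $\pm\eta q1_{\{x\}}$, whose Fourier coefficients have modulus $\eta$. Let $w$ be the average of $N$ independent samples from this combination. By Hoeffding's inequality for real and imaginary parts, the required bound fails with probability at most $4q\exp(-N\tau^2/(4\eta^2))<1$. ∎

*Proof of Lemma 2.* All implied constants are absolute, and $q$ is large. Put
$$\ell=\ln q,\qquad\rho=\ell^{-28},\qquad\varepsilon=\ell\sqrt\rho,\qquad\delta=\rho^4,\qquad\eta=\delta^{13}.$$

**Step 1: The random function.** Let $\zeta_1,\dots,\zeta_{(q-1)/2}\in\{0,1\}$ be independent with mean $\rho$, and set $\zeta_{-y}=\zeta_y$ and $\zeta_0=0$. With $\kappa=2/(1-2\rho)$, define
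$$a(y)=\chi(y)(1-2\zeta_y),\qquad b(y)=\kappa\chi(y)(\zeta_y-\rho),$$
$$Uf=q^{-1/2}\,\chi*f,\qquad Bf=q^{-1/2}\,b*f.$$
Then $a*f=(1-2\rho)\sqrt q\,(U-B)f$. Both operators annihilate constants. At a frequency $\xi\ne0$, the operator $U$ multiplies by some $\mu(\xi)\in\{\pm\mathrm i\}$, and $B$ multiplies by
$$\beta(\xi)=-\frac{2\mathrm i\kappa}{\sqrt q}\sum_{y=1}^{(q-1)/2}\chi(y)(\zeta_y-\rho)\sin\frac{2\pi\xi y}q.$$
Thus $\mathbb E|\beta(\xi)|^2=\kappa^2\rho(1-\rho)$. Call $\zeta$ *flat* if $\max|\beta|\le\varepsilon$. By Bernstein's inequality, $\zeta$ is flat with probability $1-o(1)$.

For a fixed real $v$ with $\hat v(0)=0$, we need three facts.

(a) $\mathbb E\|Bv\|_2^2\ge3\rho\|v\|_2^2$.

(b) The affine map $\zeta\mapsto Bv$ is $O(\max|\hat v|)$-Lipschitz from the Euclidean norm to $\|\cdot\|_2$.

(c) With probability at least $1-q^{-2}$,
$$\|Bv\|_\infty\le M(v):=\ell^2\big(\sqrt\rho\,\|v\|_2+\|v\|_\infty/\sqrt q\big).$$

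Facts (a) and (b) follow from Parseval's identity. For (c), apply Bernstein's inequality at each $x$ to
$$Bv(x)=\frac\kappa{\sqrt q}\sum_{y=1}^{(q-1)/2}(\zeta_y-\rho)\chi(y)\big(v(x-y)-v(x+y)\big).\tag{3}$$
Its terms are $O(\|v\|_\infty/\sqrt q)$, and its variance is $O(\rho\|v\|_2^2)$.

Call $(\zeta,f)$ a *bad pair* if $\zeta$ is flat, $f:\mathbb Z_q\to\{\pm1\}$, $|\hat f(0)|\le3/5$, and $g=(U-B)f$ has $\|g\|_1\le\eta$. It suffices to find a flat $\zeta$ that belongs to no bad pair. Indeed, flatness gives the bound on $\hat a$, and taking $f=2\cdot1_S-1$ gives $\|a*1_S\|_1\ge\eta\sqrt q/3$.

Every bad pair satisfies
$$\hat g(0)=0,\qquad\max|\hat g|\le\eta,\qquad\tfrac12\le\|g\|_2^2\le2,\qquad|\hat f(\xi)|\le2|\hat g(\xi)|\ \ (\xi\ne0).\tag{4}$$

**Step 2: Short descriptions of bad pairs.** For a bad pair and $j\in\mathbb Z$, put
$$\lambda_j=\delta^{-j-1}q^{-1/2},\qquad u_j=\sum_{\xi:\,|\hat g(\xi)|\le\lambda_j}|\hat g(\xi)|^2.$$
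The sequence $u_j$ is nondecreasing, and $u_j\le\delta^2$ for $j\le-2$. Call $j$ *admissible* if $j\ge0$ and $\lambda_j\le\delta$. There are at most $\ell$ admissible indices.

Fix an admissible $j$, and take $w$ from Lemma 3 with $\tau=\lambda_{j-11}$. Define the symmetric set
$$\Lambda=\begin{cases}\{\xi\ne0:|\hat w(\xi)|\le2\lambda_0\},&j=0,\\ \{\xi\ne0:\lambda_{j-1}/2<|\hat w(\xi)|\le2\lambda_j\},&j\ge1.\end{cases}$$
Let $\Pi$ be the orthogonal projection onto the frequencies in $\Lambda$, and let $v=\Pi w$, a real function.

We have $|\Lambda|=O(\lambda_{j-1}^{-2})$. For $j=0$ this holds because $\lambda_{-1}^{-2}=q$, and for $j\ge1$ because $|\hat g|\ge\lambda_{j-1}/4$ on $\Lambda$. Hence
$$\|v-\Pi g\|_2\le\tau\sqrt{|\Lambda|}=O(\delta),\qquad\|v\|_2\le2,\qquad\max|\hat v|\le2\lambda_j.\tag{5}$$
The set $\Lambda$ contains every nonzero frequency counted in $u_0$ if $j=0$, and every frequency counted in $u_j-u_{j-1}$ if $j\ge1$. Therefore
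$$u_0\le\|v\|_2^2+O(\delta)\quad(j=0),\qquad u_j-u_{j-1}\le\|v\|_2^2+O(\delta)\quad(j\ge1).\tag{6}$$
If $j=0$, every nonzero $\xi\notin\Lambda$ has $|\hat g(\xi)|>\lambda_0$, so
$$|\mathbb Z_q\setminus\Lambda|=O(\delta^2q).\tag{7}$$

Next we approximate $f$. Let $\Gamma=\{0\}\cup\{\xi:|\hat g(\xi)|>\lambda_{j+1}\}$, so that $|\Gamma|\le3\delta^2/\lambda_j^2$. Define $\tilde f$ by choosing its Fourier coefficients as follows.

- For $\xi\in\Gamma$, round the real and imaginary parts of $\hat f(\xi)$ to multiples of $1/q$.
- For $\xi\notin\Gamma$ with $|\hat w(\xi)|>\lambda_{j-10}/2$, use $\hat w(\xi)/\mu(\xi)$. Since $\hat g=(\mu-\beta)\hat f$ and here $|\hat g(\xi)|\ge\lambda_{j-10}/4$, the error is at most $2\varepsilon|\hat g(\xi)|+\tau\le3\varepsilon|\hat g(\xi)|$.
- Otherwise use $0$. Here $|\hat g(\xi)|\le\lambda_{j-10}$, and the error is at most $2|\hat g(\xi)|$.

Let $f_0:\mathbb Z_q\to\{\pm1\}$ be the sign of $\operatorname{Re}\tilde f$, with ties resolved to $1$. Wherever $f_0\ne f$ we have $|f-\tilde f|\ge1$. Hence
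$$\gamma:=\|f-f_0\|_1\le2\|f-\tilde f\|_2^2=O\big(\varepsilon^2u_{j+1}+u_{j-10}+1/q\big).\tag{8}$$

Call $(\Lambda,v,f_0)$ a *$j$-record*. It is determined by $w$, $\Gamma$ and the rounded coefficients. Lemma 3 was used with $N\le1+8\ell\delta^4/\lambda_j^2$. So the number of $j$-records arising from all bad pairs together is at most
$$(2q+1)^N\,q^{O(\delta^2/\lambda_j^2)}=\exp\big(O(\ell\delta^2/\lambda_j^2)\big).\tag{9}$$
This collection is deterministic, since it is taken over all values of $\zeta$.

**Step 3: Choosing $\zeta$.** For each $0$-record, put $c=\|v\|_\infty/\sqrt q$, and fix $x_0$ and $\sigma\in\{\pm1\}$ with $v(x_0)=-\sigma c\sqrt q$. Define
$$W=\{x:f_0(x)\chi(x-x_0)=\sigma\},\qquad\psi(x)=1_W(x)f_0(x)(\zeta_{x-x_0}-\rho).$$
The affine map $\zeta\mapsto\psi$ is $O(q^{-1/2})$-Lipschitz. We have $\mathbb E\psi=0$, $\mathbb E\|\psi\|_2^2\le\rho$ and $\mathbb E|\hat\psi(\xi)|^2\le2/q$. By (7), $\mathbb E\|\psi-\Pi\psi\|_2^2=O(\delta^2)$. From (3),
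$$-\mathbb E\langle Bv,\psi\rangle=\frac{\kappa\rho(1-\rho)\sigma}{q^{3/2}}\sum_{x\in W}\big(v(2x-x_0)-v(x_0)\big)\ge\frac{2\rho c|W|}q-O(q^{-1/2}).$$

For every $j$-record, consider the functions of $\zeta$
$$\|Bv\|_2,\qquad\langle f_0+Uv,Bv\rangle,\qquad\big\|(|Bv|-M(v))_+\big\|_2.$$
When $j=0$, consider also
$$\|\psi\|_2,\qquad\|\psi-\Pi\psi\|_2,\qquad\langle f_0+Uv,\psi\rangle,\qquad\|Bv\pm\psi\|_2.$$
Each is convex and, by (b) and (5), $O(\lambda_j)$-Lipschitz. By Talagrand's inequality, each has variance $O(\delta^2)$ and deviates from its mean by more than $\ell\delta$ with probability $\exp(-\Omega(\ell^2\delta^2/\lambda_j^2))$. By (9) and $\lambda_j\le\delta$, we can fix a flat $\zeta$ for which none of these deviations occurs, for any record and any admissible $j$.

By (c) and the trivial bound $|\beta|=O(\sqrt q)$, the third function has mean $O(1/q)$. Thus every record satisfies
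$$\|Bv\|_2^2\ge3\rho\|v\|_2^2-O(\ell\delta),\qquad|\langle f_0+Uv,Bv\rangle|+\big\|(|Bv|-M(v))_+\big\|_2=O(\ell\delta).\tag{10}$$
Every $0$-record also satisfies
$$\|\psi\|_2=O(\sqrt\rho),\qquad\|\psi-\Pi\psi\|_2+|\langle f_0+Uv,\psi\rangle|=O(\ell\delta),\tag{11}$$
and, since $4\langle Bv,\psi\rangle=\|Bv+\psi\|_2^2-\|Bv-\psi\|_2^2$,
$$-\langle Bv,\psi\rangle\ge2\rho c|W|/q-O(\ell\delta).\tag{12}$$

Suppose now that this $\zeta$ belongs to a bad pair $(\zeta,f)$. We derive a contradiction from the records of that pair.

**Step 4: The scales $j\ge1$.** For any admissible $j$, apply $\Pi$ to the identity $(U+B)g=(U^2-B^2)f$. Since $U^2\Pi=-\Pi$, we obtain $\Pi f+(U+B)\Pi g=-B^2\Pi f$. By (4) and (5),
$$\|\Pi f+Uv+Bv\|_2\le2\varepsilon^2\|v\|_2+O(\delta).\tag{13}$$
Take the inner product with $Bv=\Pi Bv$, write $f=f_0+(f-f_0)$, and use (10). This gives
$$\|Bv\|_2^2\le|\langle f-f_0,Bv\rangle|+2\varepsilon^3\|v\|_2^2+O(\ell\delta)\le M(v)\gamma+2\varepsilon^3\|v\|_2^2+O(\ell\delta).$$
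Since $\varepsilon^3\le\rho$, the first part of (10) yields
$$\rho\|v\|_2^2\le M(v)\gamma+O(\ell\delta).\tag{14}$$

If $j\ge1$, then $\|v\|_\infty\le2\sqrt{|\Lambda|}=O(\delta\sqrt q)$, so $M(v)=\ell^2\sqrt\rho\,\|v\|_2+O(\ell^2\delta)$. Insert this in (14), and use $2\ell^2\sqrt\rho\,\|v\|_2\gamma\le\rho\|v\|_2^2+\ell^4\gamma^2$. With (6) and (8), we get
$$u_j-u_{j-1}=O\big(\ell^4\rho^{-1}(\varepsilon^2u_{j+1}+u_{j-10})^2+\ell^2\rho^3\big)\qquad(j\ge1).\tag{15}$$

**Step 5: The scale $j=0$.** Here $\Lambda$ is too large to bound $\|v\|_\infty$ in the same way, so we use $\psi$. By (8), $\gamma=O(\varepsilon^2u_1+\delta^2)=O(\varepsilon^2)$.

We first show that $W$ is large. By (5), (7) and flatness, the function
$$Uf-v=Bf+(\Pi g-v)+(g-\Pi g)$$
has supremum norm $O(\varepsilon\sqrt q)$. Since $\chi$ is odd,
$$\frac{2|W|-(q-1)}q=\sigma\langle f_0,\chi(\cdot-x_0)\rangle=-\frac{\sigma\,Uf(x_0)}{\sqrt q}+O(\gamma)=c+O(\varepsilon).$$
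As $c\ge0$, this gives $|W|\ge q/3$.

Next, $ff_0-1=-|f-f_0|$ and $\zeta_y\ge0$. Therefore
$$\langle f-f_0,\psi\rangle=\frac1q\sum_{x\in W}|f(x)-f_0(x)|\,(\rho-\zeta_{x-x_0})\le\rho\gamma.$$
Take the inner product of the function in (13) with $\psi$. Using (11), we obtain
$$-\langle Bv,\psi\rangle\le\langle f+Uv,\psi\rangle+O(\varepsilon^2\sqrt\rho+\ell\delta)\le\rho\gamma+O(\varepsilon^2\sqrt\rho+\ell\delta)=O(\varepsilon^2\sqrt\rho).$$
Comparing with (12) gives $c=O(\ell^2\sqrt\rho)$, and hence $M(v)=O(\ell^4\sqrt\rho)$. Now (6) and (14) give
$$u_0=O\big(\ell^6\sqrt\rho\,u_1+\ell\rho^3\big).\tag{16}$$

**Step 6: Combining the scales.** Let $J$ be the least nonnegative integer with $u_J>\rho^2$, which exists by (4). If $J\ge1$, then $u_{J-1}<\|g\|_2^2$ forces $\lambda_{J-1}<\eta$. So $\lambda_J\le\delta^{12}$, which also holds if $J=0$. In particular, $0,\dots,J+8$ are admissible.

For $j\le J+8$ we have $u_{j-10}\le u_{J-2}\le\rho^2$. Add (16) to the bounds (15) for the indices $1,\dots,j$, of which there are at most $\ell$. Using monotonicity and $u_{j+1}\le2$, we find for $0\le j\le J+8$ that
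$$u_j=O\big((\ell^6\sqrt\rho+\ell^9\rho)\,u_{j+1}+\ell^5\rho^3\big)\le\ell^{-7}u_{j+1}+\ell^6\rho^3.$$
Applying this for $j=J,\dots,J+8$ gives
$$u_J\le2\ell^{-63}+2\ell^{-78}<\ell^{-56}=\rho^2,$$
which contradicts the choice of $J$. So the chosen $\zeta$ belongs to no bad pair. Since $\eta=\ell^{-1456}$, the lemma holds with $C_0=1457$. ∎

## IV. Examples and Discussion

Theorems 1 and 2 already improve the guarantees for the two networks simulated in [7].

| Digraph | Guaranteed in [7] | Proved here |
|---|---|---|
| $C_{15}(1,\dots,6)$ | $3$-robust, $(2,2)$-robust | robustness exactly $4$, $(3,3)$-robust |
| $C_{15}(1,\dots,9)$ | $5$-robust, $(3,3)$-robust | robustness exactly $5$, $(4,4)$-robust |

To tolerate $F$ malicious agents in total, the bound in [7] calls for degree $4F+1$. By Theorem 2, degree $2F+1$ suffices whenever $n>\max\{2F+1,F^2\}$.

Theorem 3 is an asymptotic existence result. Its construction is random, we have not optimized $C$, and the degrees for which the proof applies are far beyond practical sizes. Its excess over $k/2$ is smaller, by a power of $\ln k$, than the one that [11] gives for non-circulant tournaments on $2k+1$ nodes. It shows that this factor is the most one loses by requiring both cyclic symmetry and arbitrarily many nodes.

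## V. Conclusion and Future Work

We determined the $r$-robustness of every $k$-circulant digraph, and its $(r,r)$-robustness when $n>\max\{k+1,k^2/4\}$. We also showed that the greatest robustness attained by arbitrarily large circulant digraphs of degree $k$ is $k/2+k^{1/2+o(1)}$. It remains open whether the logarithmic factor can be removed, whether the connection set can be made explicit, and whether the same excess is attainable for every large $n$, in particular for prime $n$.
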